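# A Short Convergence Proof for Complex Quasi-Newton Proximal Methods in Compressed Sensing MRI Reconstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complex quasi-Newton proximal method (CQNPM) of Hong et al. reconstructs compressed sensing MRI images with a learned nonconvex regularizer. Its convergence theorem bounds the distance between consecutive iterates and, under a proximal Polyak-Łojasiewicz (PL) inequality, gives two rates for the cost values. The original proof compares proximal subproblems across different metrics and stepsizes. This paper gives a proof that needs no such comparison. The optimality condition of one step supplies a vector and a nonnegative number that control both the cost decrease and the optimality gap. Polyak's argument for gradient descent then applies directly. The required Hessian bounds follow from the sum and product of the roots of one quadratic. The proof is self-contained, uses no lemma of the original paper, and recovers or improves all of its constants.

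**Index Terms.** CS MRI, gradient-driven denoiser, quasi-Newton, convergence, Polyak-Łojasiewicz inequality.

## I. Introduction

Compressed sensing (CS) shortens magnetic resonance imaging (MRI) scans by measuring only part of k-space [1]. The image is then estimated by solving

$$
F^*=\min_{x\in\mathcal C}F(x),\qquad F(x)\equiv\underbrace{\tfrac12\|Ax-y\|^2}_{h(x)}+f(x), \tag{1}
$$

where $A$ is the forward model, $y$ is the data, and $\mathcal C\subseteq\mathbb C^N$ is closed and convex. With gradient-driven denoisers [2], [3], the regularizer $f$ is a neural network that is smooth but possibly nonconvex. Hong et al. [4] introduced CQNPM for (1), and their main theoretical result is the convergence theorem [4, Theorem 1]. We review the existing arguments before describing a simpler one.

### A. Convergence under PL Inequalities

Polyak's analysis of gradient descent [5] has two steps: the cost decrease is at least a multiple of the squared gradient norm, and the optimality gap is at most such a multiple. Karimi et al. [6] formulated a proximal PL inequality for composite costs. Their proof for the proximal gradient method is equally short because that method solves the same subproblem that appears in the inequality.

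### B. Convergence with Variable Metrics

For a quasi-Newton method, these two subproblems differ. Hong et al. [4], who take their PL assumption from [6], [7], treat the optimal value of the subproblem as a function $\mathcal D$ of the metric and the stepsize. They bound $\mathcal D$ below by a gradient mapping, prove that it is monotone in the stepsize, and then change the metric. They also bound the Hessian approximation through separate estimates of its scalar and rank-one parts.

Later analyses use other assumptions. Hong, Villa, and Fessler [8] obtained local rates under a Kurdyka-Łojasiewicz inequality, citing [4] for the Hessian bounds. Under a subgradient PL inequality, Zhu and Huang [9] treated variable metrics with a different contraction factor, and Cortild and Ketels [10] found exact rates for scalar stepsizes. We know of no earlier, shorter proof of [4, Theorem 1].

### C. Contributions and Roadmap

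This paper makes three contributions.

- We reduce the convergence theorem to Polyak's two steps, with one nonnegative term added to each. The function $\mathcal D$, both lemmas about it, and the change of metric are no longer needed.
- We obtain the Hessian bounds from a one-line identity. They do not depend on the safeguard parameter $\delta$.
- We determine the conditions on the PL parameter that the statement in [4] leaves implicit.

The ingredients are classical. Viewing a proximal step as an $\varepsilon$-subgradient step is standard for bundle methods [11], and Robinson [12] used this view to prove linear convergence for convex costs. The sufficient decrease bound (5) is also standard; see, e.g., [9, Lemma 1]. The scaled rank-one update and its spectrum were studied in the real domain by Wolkowicz [13] and by Osborne and Sun [14]. Our contribution is to combine these ideas into a short proof, chiefly through inequality (9).

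Section II recalls CQNPM. Section III states two lemmas and the theorem. Section IV tests the hypotheses on an example, and Section V concludes. The appendices contain all proofs.

## II. The Method

This section restates the method of [4]. We write $\langle u,v\rangle=\Re(u^{\mathrm H}v)$, take gradients with respect to this real inner product, and set $\|u\|_W^2=\langle u,Wu\rangle$. For $x\in\mathcal C$, define the convex function

$$
\ell_x(z)\triangleq\langle\nabla f(x),z-x\rangle+h(z)-h(x).
$$

**Algorithm 1 (CQNPM).** Choose $x_1\in\mathcal C$ and stepsizes $\alpha_k>0$. For $k=1,2,\dots$, obtain $B_k=H_k^{-1}$ from Algorithm 2 and set

$$
x_{k+1}=\arg\min_{z\in\mathcal C}\Big\{\ell_{x_k}(z)+\frac1{2\alpha_k}\|z-x_k\|_{B_k}^2\Big\}. \tag{2}
$$

Completing the square shows that (2) is the weighted proximal step $\mathrm{prox}^{B_k}_{\alpha_kh+\iota_{\mathcal C}}(x_k-\alpha_kH_k\nabla f(x_k))$ of [4].

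**Algorithm 2 (Self-scaling Hermitian rank-1 update).** Fix $\delta>0$ and $0<\theta_1<1<\theta_2$.

1. Set $s=x_k-x_{k-1}$ and $m=\nabla f(x_k)-\nabla f(x_{k-1})$.
2. Set $v=\beta s+(1-\beta)m$, using the smallest $\beta\in[0,1]$ for which $a=\|s\|^2$, $b=\langle s,v\rangle$, and $c=\|v\|^2$ satisfy
$$
b/a\ge\theta_1,\qquad c/b\le\theta_2. \tag{3}
$$
3. Set $r=\sqrt{(a/b)^2-a/c}$, $\tau=a/b-r$, $u=s-\tau v$, and $\rho=b-\tau c$.
4. If $\rho>\delta\|u\|\|v\|$, return $H_k=\tau I+uu^{\mathrm H}/\rho$. Otherwise return $H_k=\tau I$.

The value $\beta=1$ always satisfies (3). The formulas are undefined when $k=1$ or $s=0$. In those cases we take $H_k=I$, although any Hermitian choice within the bounds of Lemma 1 would do.

## III. Convergence Analysis

This section states the two assumptions of [4], followed by two lemmas and the theorem. As in [4], $F^*$ is finite and (2) is solved exactly.

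**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb C^N$, with $L>0$.

**Assumption 2 (Constrained proximal PL inequality).** For some constants $\alpha,\nu>0$ and every $x\in\mathcal C$,

$$
-\frac2\alpha\min_{z\in\mathcal C}\Big\{\ell_x(z)+\frac1{2\alpha}\|z-x\|^2\Big\}\ge2\nu\,(F(x)-F^*). \tag{4}
$$

**Lemma 1 (Hessian bounds).** *The matrices from Algorithm 2 are Hermitian and satisfy $\frac{\theta_1}{2}I\preceq B_k\preceq2\theta_2I$.*

**Lemma 2 (One step).** *Let $x\in\mathcal C$, let $G\succ0$ be Hermitian with $tI\preceq G\preceq L^{-1}I$ for some $t\ge0$, and let*

$$
x^+=\arg\min_{z\in\mathcal C}\big\{\ell_x(z)+\tfrac12\|z-x\|_{G^{-1}}^2\big\}.
$$

*Under Assumption 1,*

$$
F(x)-F(x^+)\ge\tfrac L2\|x^+-x\|^2. \tag{5}
$$

*Under Assumptions 1 and 2,*

$$
F(x)-F(x^+)\ge\nu\min\{\alpha,\,t(2-Lt)\}\,(F(x)-F^*). \tag{6}
$$

The lemmas are proved in Appendices A and B. From now on, $\underline\eta$ and $\overline\eta$ are any positive constants with $\underline\eta I\preceq B_k\preceq\overline\eta I$ for all $k$. Lemma 1 provides one such pair. Write

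$$
\alpha_{\min}=\inf_k\alpha_k,\qquad \gamma=\frac{\alpha_{\min}}{\overline\eta},\qquad \sigma=\min\{\alpha,\,\gamma(2-L\gamma)\}.
$$

**Theorem 1 (Convergence results).** *Suppose that Assumption 1 holds, and run Algorithm 1 with $\alpha_k\le\underline\eta/L$.*

- *(a) For every $K\ge1$,*
$$
\Delta_K\triangleq\min_{k\le K}\|x_{k+1}-x_k\|^2\le\frac{2\,(F(x_1)-F^*)}{LK}.
$$

- *(b) If Assumption 2 holds with $\alpha\ge\gamma>0$, then*
$$
F(x_{k+1})-F^*\le\Big(1-\frac{\nu\,\alpha_{\min}}{\overline\eta}\Big)^k(F(x_1)-F^*).
$$

- *(c) Under the hypotheses of (b), an index $k$ drawn uniformly from $\{1,\dots,K\}$ satisfies*
$$
\mathbb E\,[F(x_k)-F^*]\le\frac{\overline\eta\,(F(x_1)-F^*)}{\nu\,\alpha_{\min}K}.
$$
*If $2\gamma\le\min\{\alpha,1/L\}$ and $K\ge2$, the same bound holds for $k$ drawn uniformly from $\{1,\dots,K-1\}$.*

Appendix C gives the proof. It shows more: for every $\alpha>0$, part (b) and the first claim of (c) hold with $\sigma$ in place of $\alpha_{\min}/\overline\eta$. The restriction $\alpha_k\le\overline\eta/\nu$ in [4] is not needed. Lemma 1 also raises the lower bound $\delta\theta_1/(1+\delta)$ of [4] to $\theta_1/2$. For the value $\delta=10^{-8}$ used there, this enlarges the guaranteed stepsize range by a factor of about $5\times10^7$.

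Two points relate Theorem 1 to the wording in [4].

*The PL parameter.* The statement in [4] does not specify $\alpha$. Its proof applies (4) at every iterate, including $x_1$, with $\alpha=\alpha_{\max}/\overline\eta$ or $\alpha=\alpha_k/\overline\eta$, where $\alpha_{\max}=\max_k\alpha_k$. Both values are at least $\gamma$. Thus that proof already uses $x_1\in\mathcal C$ and $\alpha\ge\gamma$.

*The sampling range.* The third statement in [4] samples from $\{1,\dots,K-1\}$, whereas its proof averages over $\{1,\dots,K\}$. Part (c) covers both. The condition $2\gamma\le1/L$ is automatic for the explicit Hessian bounds of [4] and for those of Lemma 1, because both have $\overline\eta\ge2\underline\eta$. With either pair, all three bounds therefore hold exactly as printed in [4] whenever $\alpha\ge2\gamma$. This includes the standard choice $\alpha=1/L$ of [6].

## IV. An Analytical Example

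This section shows that the two conditions on $\gamma$ in Theorem 1 cannot be removed. It is not used in the proofs.

Take $\mathcal C=\mathbb C$, $f(x)=\frac12|x|^2$, $h(x)=\frac\mu2|x|^2$ with $\mu\ge0$, and $x_1\ne0$. Then $L=1$ and $B_k=1$. Fix any $\underline\eta\le1\le\overline\eta$ and a constant stepsize $\alpha_1\le\underline\eta$ with $\alpha_1<1$, so that $\gamma<1$. Minimizing the scalar quadratics in (2) and (4) gives

$$
x_2=\frac{1-\alpha_1}{1+\alpha_1\mu}\,x_1\ne0,\qquad\text{and equality in (4) for}\quad\nu=\frac{1+\mu}{1+\alpha\mu}.
$$

As $\mu$ increases from $0$ to $\infty$, $\nu$ moves continuously from $1$ toward $1/\alpha$.

If $\alpha<\gamma$, choose $\mu$ so that $\nu=1/\gamma$. The bound in (b) would then force $x_2=0$, which is false.

If $2\gamma>\min\{\alpha,1/L\}$, choose $\mu$ so that $2\nu\gamma>1$. For $K=2$, the bound for sampling from $\{1,\dots,K-1\}$ would read $F(x_1)\le F(x_1)/(2\nu\gamma)$, which is also false.

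## V. Conclusion and Future Work

The convergence theorem for CQNPM follows from one optimality condition and one quadratic equation. The proof applies to any finite convex $h$ and any Hermitian metrics with uniform positive lower and upper bounds. It assumes exact proximal steps, whereas implementations stop the inner solver early. Absorbing that error into the term $\varepsilon$ in (7) is a natural direction for further work.

## Appendix A: Proof of Lemma 1

The bounds hold for $H_k=I$, so assume $k>1$ and $s\ne0$. By (3), $a,b,c>0$, and $r$ is real because $b^2\le ac$. Hence $\tau$ and $\tau'=\tau+2r$ are the two positive roots of $q(\lambda)=\lambda^2-2(a/b)\lambda+a/c$. Moreover,

$$
\|u\|^2-2r\rho=(a-2\tau b+\tau^2c)-2(a/b-\tau)(b-\tau c)=-c\,q(\tau)=0.
$$

When the rank-one term is present, $H_k$ therefore has the eigenvalue $\tau+\|u\|^2/\rho=\tau'$ along $u$. Every other eigenvalue equals $\tau$. The sum and product of the roots, together with (3), give

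$$
\tau+\tau'=\frac{2a}{b}\le\frac2{\theta_1},\qquad\frac1\tau+\frac1{\tau'}=\frac{2c}{b}\le2\theta_2.
$$

Thus all eigenvalues of the Hermitian matrix $B_k=H_k^{-1}$ lie in $[\theta_1/2,\,2\theta_2]$. ∎

## Appendix B: Proof of Lemma 2

Define $p$ by $x^+=x-Gp$, and set $\varepsilon=-\ell_x(x^+)-\langle p,Gp\rangle$. The quadratic term in the definition of $x^+$ has gradient $-p$ at $x^+$. Since $\ell_x$ and $\mathcal C$ are convex, first-order optimality gives

$$
\ell_x(z)\ge\ell_x(x^+)+\langle p,z-x^+\rangle=\langle p,z-x\rangle-\varepsilon,\qquad\forall z\in\mathcal C. \tag{7}
$$

Taking $z=x$ shows that $\varepsilon\ge0$.

*Cost decrease.* Integrating $\nabla f$ from $x$ to $x^+$ and using Assumption 1 gives $F(x^+)-F(x)\le\ell_x(x^+)+\frac L2\|Gp\|^2$. Equivalently,

$$
F(x)-F(x^+)\ge\varepsilon+\tfrac12\big\langle p,(2G-LG^2)p\big\rangle. \tag{8}
$$

The eigenvalues of $G$ lie in $[t,1/L]$. On this interval, $2\lambda-L\lambda^2$ is increasing and is at least $L\lambda^2$. The last term of (8) is therefore at least $\frac L2\|Gp\|^2$, which proves (5). It is also at least $\frac12t(2-Lt)\|p\|^2$.

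*Optimality gap.* Insert (7) into (4), and use $\langle p,w\rangle+\frac1{2\alpha}\|w\|^2\ge-\frac\alpha2\|p\|^2$ with $w=z-x$. This gives

$$
\nu\,(F(x)-F^*)\le\frac\varepsilon\alpha+\tfrac12\|p\|^2. \tag{9}
$$

Multiplying (9) by $\min\{\alpha,t(2-Lt)\}$ and comparing with (8) term by term proves (6). ∎

## Appendix C: Proof of Theorem 1

Let $e_k=F(x_k)-F^*\ge0$. Since $\gamma I\preceq\alpha_kH_k\preceq L^{-1}I$, Lemma 2 applies to every step with $G=\alpha_kH_k$ and $t=\gamma$.

Summing (5) over $k\le K$ gives $\frac{LK}{2}\Delta_K\le e_1$, which is (a).

If $e_1=0$, then (5) forces every $e_k$ to vanish, and (b) and (c) are trivial. Assume $e_1>0$. By (6),

$$
e_k-e_{k+1}\ge\nu\sigma e_k, \tag{10}
$$

and the case $k=1$ shows that $\nu\sigma\le1$. Iterating and summing (10) give, respectively,

$$
e_{k+1}\le(1-\nu\sigma)^ke_1,\qquad\sum_{k\ge1}e_k\le\frac{e_1}{\nu\sigma}. \tag{11}
$$

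Since $\alpha\ge\gamma$ and $L\gamma\le1$, we have $\sigma\ge\gamma$. Hence (11) proves (b) and, after division by $K$, the first claim of (c).

Finally, let $2\gamma\le\min\{\alpha,1/L\}$, so that $\sigma\ge3\gamma/2$. For $K\ge3$ we have $\sigma(K-1)\ge\gamma K$, and dividing the sum in (11) by $K-1$ proves the second claim of (c). For $K=2$ the claim is $2\nu\gamma e_1\le e_1$. This follows from (6) at $x=x_1$ with $G=2\gamma I$ and $t=2\gamma$, because $F(x^+)\ge F^*$. ∎
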